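# The Ordering Problem for One-to-Many File Transfer in Peer-to-Peer Networks: NP-Hardness and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a divisible file of size $B$ to $N$ cooperative peers over a fully connected overlay. All peers are present from the start and remain after finishing. Peer $i$ has uplink capacity $U_i$, downlink capacity $D_i$ and weight $W_i$. Rates may change over time, and network coding is allowed. For a given finishing order, the minimum weighted sum download time (WSDT) is known to be the value of a linear program, but the choice of the order was left open. This paper shows that the choice is NP-hard, even with unlimited downlinks. It also gives a $(1+\varepsilon)$-approximation for arbitrary uplinks, downlinks and weights, whose running time is $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial. When $U_i\le D_i$ for all peers, $2N$ explicit inequalities describe the entire download time region to within $B/C$ per peer, where $C$ is the total uplink capacity. Depth-2 routing attains this accuracy, although routing cannot always attain the exact region. Under the same assumption and with equal weights, a routing scheme within a factor $1+O(N^{-1/2})$ of optimal can be found in polynomial time.

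## I. Introduction

In a peer-to-peer (P2P) file transfer, the receivers supply much of the bandwidth that serves them. A peer can contribute only data that it already holds. The decision to serve one peer before another therefore affects both who waits and how much bandwidth is usable.

The time at which the last peer finishes is well understood for a divisible file, through Mutualcast [3] and the work in [4], [5]. Priority for a prescribed set of peers is studied in [5], [6], [7]. Recent work on general graphs with edge capacities also concerns the last finishing time [8].

Less is known about sums of download times. Ezovski, Tang and Andrew [9] minimize the finishing times one after another. Chang *et al.* [10] show that this need not minimize their sum. Wu, Hu, Li and Chou [2] characterize the feasible download times of an uplink-limited network by linear inequalities, provided that the finishing order is given. This yields an exact method that examines $N!$ orders.

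Xie, van der Schaar and Wesel [1] study the WSDT with both uplink and downlink constraints. They solve the static scenario by convex optimization. For the dynamic scenario they single out the *ordering problem* left by [2], propose a rule that ranks peers by weight per unit of remaining demand, and conjecture that it is close to optimal over a wide range of parameters. They prove no guarantee for it.

If no peer uploads, the problem reduces to scheduling rate-capped jobs on one shared resource, for which [11], [12] give constant-factor approximations. That description fails once peers relay, because coded flows share links and a relay must be fed before it can help. This paper treats the full dynamic problem and measures every scheme against the best network code.

## II. Main Contribution

The results divide according to what is assumed about the downlinks. Section III sets up the model.

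Section IV makes no assumption on capacities or weights. Theorem 1 gives an efficient polynomial-time approximation scheme for the minimum WSDT, and hence for the ordering problem. It rests on an exchange lemma. Within a bounded range of deadlines, approximate feasibility depends on the identities of only a bounded number of peers. For all other peers, only their approximate numbers in each downlink class and at each deadline matter, however different their uplinks are. The proof moves their relaying work to one virtual node, shows that this node needs to receive only one file's worth of data, and spreads it thinly over the real peers.

Section V takes $D_i=\infty$, the setting of [2]. Theorem 2 shows that the weighted ordering problem is already NP-hard there.

Section VI assumes $U_i\le D_i$, as [1] does. Theorem 3 extends the uplink-bandwidth-sum bound of [1] to the dynamic scenario and shows that routing meets it to within $B/C$ for every peer at once. The coefficient of $B/C$ is best possible. Theorem 4 turns this into a routing scheme, computed by linear programming, that is asymptotically optimal for equal weights. The section ends with a five-peer network in which coding strictly outperforms routing. By contrast, coding gives no throughput gain in the P2P model of [13].

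## III. Feasible Download Times

The source $s$ has uplink capacity $U_s>0$. Peer $i$ has $U_i\ge0$, $D_i>0$ and $W_i\ge0$. All data are rational, and we normalize $B=1$. Write

$$C=U_s+\sum_{i=1}^N U_i,\qquad \tilde D_j=\min(D_j,U_s),\qquad \Theta=\sum_{j=1}^N 1/\tilde D_j .$$

No peer can receive faster than $C$, so an unlimited downlink is represented by $D_j=C$.

### A. The Time-Expanded Graph

We use the model of [1], [2], which has no propagation delay. A *scheme* divides time into finitely many epochs. Its time-expanded graph has one copy of each node in each epoch, and successive copies of a node are joined by memory edges of infinite capacity. Within an epoch of length $\Delta$, each transmission edge $e$ has a capacity $g_e$, the volume sent on it. The volumes leaving node $i$ total at most $U_i\Delta$, and those entering peer $j$ total at most $D_j\Delta$.

The multicast theorem [14], [15] states that a unit message can be sent from a source to a set of sinks if and only if each sink separately has maximum flow at least one. Linear codes suffice. Accordingly, $t\in(0,\infty]^N$ is *feasible* if some scheme has, for every $j$ with $t_j<\infty$, a unit flow from the first copy of $s$ to a copy of $j$ in an epoch ending by $t_j$. Such a peer $j$ is called a *receiver*. Flows to different receivers do not compete for edge capacity. We may assume that each flow consists of paths that stop on first reaching their receiver.

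Let $\mathrm{OPT}$ be the minimum of $\sum_jW_jt_j$ over finite feasible $t$. Every feasible vector has $t_j\ge1/\tilde D_j$, and its $k$-th smallest entry is at least $k/C$.

A *routing* scheme regards the file as a unit interval and lets each node send only points that it holds. Tracing the points delivered to a peer gives a flow, so routing is a special case of the model.

**Lemma 1 (Basic Operations).**

(a) If a scheme exceeds the capacities by at most a factor $\lambda$ and gives each receiver flow $\mu$ by time $t_j$, then $(\lambda/\mu)t$ is feasible.

(b) For feasible $t$, the epochs may be chosen to end at any finite set of times containing the finite entries of $t$.

(c) Testing a given $t$, and minimizing the WSDT for a given order [2], are linear programs of polynomial size.

(d) Some optimal vector has $t_j\le N\Theta$ for all $j$.

*Proof.* For (a), multiply volumes by $1/\mu$ and durations by $\lambda/\mu$.

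For (b), an epoch may be split by dividing its volumes and flows proportionally. Consecutive epochs with no deadline between them may be merged by contracting memory edges.

For (c), use one epoch per receiver. All constraints are linear in the durations, volumes and flows.

For (d), sort the finishing times, preceded by $0$, and consider the first gap longer than $\Theta$, if there is one. From the start of that gap, let the source serve the remaining peers one at a time. This takes time at most $\Theta$ and delays no peer. ∎

### B. The Cost of Using Unfinished Peers

The next inequality refines the known bound for networks with helpers [3], [5] by adding its last term.

**Lemma 2 (Helper Bound).** Let $t_1\le\dots\le t_N$ be finite and feasible, and put $t_0=0$. For each $k$,

$$Ct_k\ \ge\ k+\frac{t_k}{k}\sum_{l>k}U_l+U_k(t_k-t_{k-1}).\tag{1}$$

*Proof.* Reduce each transmission edge to the maximum of the flows of the first $k$ peers on it. Let $\mathrm{in}_i$ and $\mathrm{out}_i$ be the resulting total volumes at node $i$. For $j\le k$ we have $\mathrm{in}_j\ge1$. For $l>k$, each of the $k$ flows is conserved at $l$, so $\mathrm{out}_l\le k\,\mathrm{in}_l$. Total inflow equals total outflow, and therefore

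$$k\le \mathrm{out}_s+\sum_{j\le k}\mathrm{out}_j+\Big(1-\frac1k\Big)\sum_{l>k}\mathrm{out}_l .$$

Every node has $\mathrm{out}_i\le U_it_k$. Peer $k$ carries only the flows of earlier peers, so $\mathrm{out}_k\le U_kt_{k-1}$. ∎

## IV. An Approximation Scheme for Arbitrary Capacities and Weights

### A. A Relay Needs Only One File

The following lemma adapts Lovász's argument for deleting edges while preserving rooted connectivity [16] to the successive copies of one node. Let $\lambda(v)$ denote the maximum flow from the source to $v$.

**Lemma 3 (Pruning).** In a capacitated directed graph, let $P_0,\dots,P_h$ be non-source vertices joined by infinite edges $P_q\to P_{q+1}$. Suppose that no path leads from $P_r$ to $P_q$ for $r>q$. Then the capacities of the other edges entering these vertices can be lowered to a total of at most one without changing $\min(1,\lambda(v))$ for any $v$.

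*Proof.* Feed the source from a new source through an edge of capacity one. It now suffices to preserve $\lambda$. Let $\lambda_q\le1$ be the maximum flow into $\{P_0,\dots,P_q\}$.

Treat the $P_q$ as absorbing sinks, open them in order, and augment to a maximum flow after each opening, as in [17]. Augmentation never reduces the amount absorbed at a sink. The final flow $f$ therefore delivers exactly $\lambda_q$ to $\{P_0,\dots,P_q\}$ for every $q$. Lower each edge in question to $f(e)$. Write $c$ and $c'$ for the old and new cut capacities.

Let $S$ contain the source but not $v$, with $c'(S)$ finite. If $S$ contains all the $P_q$, then $c'(S)=c(S)$. Otherwise the members of the chain outside $S$ are exactly $P_0,\dots,P_q$ for some $q$.

Let $S_q$ be the source side of a minimum $c$-cut for $\{P_0,\dots,P_q\}$. Add to it all vertices that cannot reach $P_q$. This does not increase its capacity, and it now contains $P_{q+1},\dots,P_h$. The flow $f$ saturates the edges leaving $S_q$, so they keep their capacities and $c'(S_q)=\lambda_q$. The same flow shows that $c'(S\cup S_q)\ge\lambda_q$. Submodularity gives

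$$c'(S)\ge c'(S\cap S_q)+c'(S\cup S_q)-c'(S_q)\ge c'(S\cap S_q).$$

An edge that leaves $S\cap S_q$ and enters the chain must enter one of $P_0,\dots,P_q$. It then leaves $S_q$ and was not lowered. Hence $c'(S\cap S_q)=c(S\cap S_q)\ge\lambda(v)$. ∎

### B. Exchanging Receivers Within a Window

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and set

$$m=\varepsilon^{-2},\quad R=(1+\varepsilon)^m,\quad G=m(2m+1),\quad L=\lceil GR/\varepsilon^4\rceil,\quad \theta=1+6\varepsilon .$$

Note that $1/\varepsilon\le R\le e^{1/\varepsilon}$.

A *window* is an interval $[a,b)$ with $b=Ra$. A peer is *eligible* if $D_j\ge1/b$. No other peer can finish before $b$. A *window vector* gives each eligible peer a deadline in

$$\{a(1+\varepsilon)^q:0\le q<m\}\cup\{\infty\},$$

and gives every other peer the deadline $\infty$. Schemes for window vectors start at time zero. By Lemma 1(b), their epochs may end at these $m$ finite values, so every epoch has length $\Delta_q\ge\varepsilon a$.

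The *core* consists of the $L$ eligible peers with the largest uplinks, or of all eligible peers if there are fewer. The other eligible peers are *ordinary* and form the set $X$. The *class* of $j\in X$ is

$$\Big\lfloor\log_{1+\varepsilon}\big(b\min(D_j,1/(\varepsilon a))\big)\Big\rfloor\in\{0,\dots,2m\}.$$

A *group* consists of the ordinary peers with a given class and a given finite deadline. There are $G$ groups.

**Lemma 4 (Exchange).** Let $t$ be a feasible window vector. Let $t'$ be a window vector that agrees with $t$ on the core and in which each group is at most $1+\varepsilon$ times as large as in $t$. Then $\theta t'$ is feasible.

*Proof.* Assume $X\neq\emptyset$, since otherwise $t'=t$. Let $u$ be the smallest uplink in the core, so $U_i\le u$ on $X$. Call the window *thin* if $ub<\varepsilon^2/G$, and *rich* otherwise. In the thin case, let $X_0$ be the union of the groups of $t$ with fewer than $1/\varepsilon$ members. In the rich case, let $X_0=\emptyset$. We transform a scheme for $t$ in four steps.

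**Step 1: separate relaying from receiving.** Delete all transmission edges leaving $X_0$. Their total capacity is at most $\varepsilon$, since in the thin case $|X_0|ub\le(G/\varepsilon)(\varepsilon^2/G)$. Every receiver keeps a flow of value $1-\varepsilon$.

Merge the peers of $X\setminus X_0$ into one node $P$, the *pool*, with one copy in each epoch. Create a sink $j^*$ for each ordinary receiver $j$. Replace each transmission edge $e$ entering an ordinary peer $j$ by a new vertex $w_e$ and the following edges, each of capacity $g_e$:

- an edge from the tail of $e$ to $w_e$;
- an edge from $w_e$ to that epoch's copy of $P$, if $j\notin X_0$;
- an edge from $w_e$ to $j^*$, if $j$ is a receiver and the epoch ends by $t_j$.

The old flows map to flows in this graph. Thus each sink and each core receiver has flow at least $1-\varepsilon$.

**Step 2: prune the pool.** Apply Lemma 3 to the copies of $P$. The edges $w_e\to P$ get capacities $p_e\le g_e$ with $\sum_ep_e\le1$. Put $p_e=0$ where there is no such edge.

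Remove $w_e$, and join the tail of $e$ to $P$ with capacity $p_e$. If $w_e\to j^*$ existed, also join the tail to $j^*$ with capacity $g_e-p_e$, and add a *return edge* $P\to j^*$ of capacity $p_e$ in the same epoch.

This preserves every flow. Suppose that a flow sent $x\le p_e$ from $w_e$ to $P$ and $y$ from $w_e$ to $j^*$, where $x+y\le g_e$. Send as much of $y$ as possible directly and the rest through $P$. The edge into $P$ then carries $x+(y-g_e+p_e)^+\le p_e$.

Each node outside $X$ now sends and receives at most its original volume in each epoch. Each sink $j^*$ receives at most what $j$ did. The pool receives at most one in total. In epoch $q$ it sends at most $\Delta_q\sum_{i\in X}U_i$, apart from the return edges, whose capacities total at most one.

In the thin case, delete the return edges. The sinks lose at most one unit of flow in total. Those of $X_0$ lose nothing, and every other nonempty group has at least $1/\varepsilon$ members. So in both cases the average flow in each nonempty group is at least $1-2\varepsilon$. Fix such flows, each of value at most one, and lower the edges entering each sink to the flow they carry.

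**Step 3: average within groups.** Replace the old sinks by one new sink for each ordinary receiver $j'$ of $t'$. From each sender and in each epoch, give it the average of the capacities that entered the old sinks of the corresponding group. The average of their flows is a flow to the new sink of value at least $1-2\varepsilon$, delivered by time $t'_{j'}$.

Edges that do not enter sinks are unchanged, so each sender's load grows by at most a factor $1+\varepsilon$. In epoch $q$, an old sink $j^*$ received at most

$$\min(D_j\Delta_q,1)\le\Delta_q\min(D_j,1/(\varepsilon a)).$$

By the definition of the classes, the new sink receives at most $(1+\varepsilon)D_{j'}\Delta_q$.

**Step 4: distribute the pool.** If $u=0$, the pool sends nothing and may be deleted. Otherwise put $V=\sum_{i\in X}U_i+\varepsilon uL$. Give each ordinary peer the share $\alpha_i=U_i/V$ and each core peer the share $\alpha_i=\varepsilon u/V$. The shares sum to one, and each is at most $1/(\varepsilon L)$.

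Split the pool into parts with these shares, dividing every incident edge and every flow proportionally. Identify each part with its peer. Let the edges entering each new sink enter the corresponding peer instead. These identifications preserve all flows.

In the rich case,

$$\varepsilon uL\Delta_q\ge\varepsilon\cdot\frac{\varepsilon^2}{Gb}\cdot\frac{GR}{\varepsilon^4}\cdot\varepsilon a=1,$$

which pays for the return edges. So in both cases the pool sends at most $(1+\varepsilon)V\Delta_q$ in epoch $q$. It follows that no uplink is exceeded by more than a factor $(1+\varepsilon)^2$.

Hosting a share adds at most $1/(\varepsilon L)\le\varepsilon^2/R\le\varepsilon D_i\Delta_q$ to the download of an eligible peer. So no downlink is exceeded by more than a factor $1+2\varepsilon$. Since $(1+\varepsilon)^2/(1-2\varepsilon)\le\theta$, Lemma 1(a) completes the proof. ∎

### C. A Solution to the Ordering Problem

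We combine windows by restarting at geometrically spaced times and trying every offset. Sitters [18] uses this device for minimum latency problems. In the window $[a,b)$, charge a peer

$$\kappa(t_j)=\begin{cases}t_j-a,&t_j<\infty,\\ 3b-a,&t_j=\infty.\end{cases}$$

The *cost* of a window vector is $\sum_jW_j\kappa(t_j)$. The extra charge for $\infty$ pays for the next restart.

**Algorithm 1: Optimizing One Window**

1. Enumerate all assignments of deadlines to the core.
2. For each group, enumerate a size limit in $\{0\}\cup\{\lfloor(1+\varepsilon)^l\rfloor:0\le l\le\lceil\log_{1+\varepsilon}N\rceil\}$.
3. For each combination, find a cheapest window vector $t'$ with these core deadlines and size limits. This is a minimum-cost assignment problem.
4. Test whether $\theta t'$ is feasible, and return the cheapest $t'$ that passes.

Let $t$ be any feasible window vector. One combination has the core deadlines of $t$ and, for each group of size $n$, a limit in $[n,(1+\varepsilon)n]$. Its vector $t'$ costs no more than $t$ and passes the test by Lemma 4. Thus the output of Algorithm 1 costs no more than any feasible window vector.

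**Theorem 1 (Approximation Scheme).** For arbitrary uplinks, downlinks and weights and any $\varepsilon\in(0,1)$, a scheme with WSDT at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically. The running time is $2^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length whose degree does not depend on $\varepsilon$.

*Proof.* It suffices to obtain the ratio $1+O(\varepsilon)$ with the parameters fixed above. For each offset $h\in\{0,\dots,m-1\}$, put $a_k=(1+\varepsilon)^{km-h}/U_s$. Let $K$ be least with $a_K>2N\Theta$.

For $k=0,\dots,K-1$, run Algorithm 1 on $[a_k,a_{k+1})$. Call its output $t^k$ and its charge function $\kappa_k$. Execute the schemes for $\theta t^0,\theta t^1,\dots$ in succession, allowing time $\theta a_{k+1}$ for stage $k$. In a final stage $K$, the source serves any remaining peers in time $\Theta\le a_K$. Return the best scheme over all offsets.

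Stage $k$ starts at time $\theta(a_1+\dots+a_k)\le2\theta a_k$. Suppose that peer $j$ first gets a finite deadline $d$ in stage $k$, where $d=a_K$ if $k=K$. It finishes by $\theta(d+2a_k)$. Its charges satisfy

$$3a_0+\sum_{l<K}\kappa_l(t^l_j)\ \ge\ 3a_0+\sum_{l<k}(3a_{l+1}-a_l)+d-a_k\ =\ d+2(a_0+\dots+a_k).\tag{2}$$

So the WSDT is at most $\theta$ times the sum of $3a_0\sum_jW_j$ and all the window costs.

Take an optimal vector as in Lemma 1(d), and round it up to a vector $\bar t$ on the grid $(1+\varepsilon)^q/U_s$. Then $a_0\le\bar t_j<a_K$. In window $l$, give $j$ the deadline $\max(\bar t_j,a_l)$ if $\bar t_j<a_{l+1}$, and $\infty$ otherwise. These window vectors are feasible, so their costs bound those of the $t^l$.

For these vectors, (2) holds with equality, with $d=\bar t_j$ and $a_k\le\bar t_j<a_{k+1}$. Its right side is at most $\bar t_j+4a_k$. As $h$ varies, $a_k/\bar t_j$ takes each value $(1+\varepsilon)^{-r}$, $0\le r<m$, once. Its mean is at most $(1+\varepsilon)/(\varepsilon m)\le2\varepsilon$. Hence some offset gives

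$$\mathrm{WSDT}\le\theta(1+8\varepsilon)(1+\varepsilon)\,\mathrm{OPT}.$$

Algorithm 1 examines at most $(m+1)^L=2^{2^{O(1/\varepsilon)}}$ core assignments and $(3+\log_{1+\varepsilon}N)^G\le2^{\mathrm{poly}(1/\varepsilon)}N$ lists of limits. The number of windows and the sizes of all subproblems are polynomial in $1/\varepsilon$ and the input length. ∎

In particular, the linear program of Lemma 1(c), applied to the finishing order of this scheme, has value at most $(1+\varepsilon)\mathrm{OPT}$.

## V. Hardness of Ordering in Networks with $D_i=\infty$

Several peers can finish together at the earliest possible time $1/U_s$, provided that the peers left for later do not hold too much of the uplink capacity [6]. This threshold can encode a subset sum.

**Theorem 2 (NP-Completeness).** Deciding whether $\mathrm{OPT}$ is at most a given rational number is NP-complete, even when all downlinks are unlimited. Hence finding an optimal finishing order for given weights is NP-hard.

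*Proof.* By Lemma 1(c), the order is a certificate, and an optimal order determines $\mathrm{OPT}$ in polynomial time.

We reduce from the NP-complete problem Subset Sum [19]. Given positive integers $b_1,\dots,b_n$ and $b\le\sum_pb_p$, it asks whether $\sum_px_pb_p=b$ for some $x\in\{0,1\}^n$.

Let $M=n+1$ and $\Lambda=2+n+\sum_pb_p$. In this proof, $O(y)$ denotes a quantity of absolute value at most $\Lambda^cy$ for an absolute constant $c$. We take $\eta=\Lambda^{-c'}$ for a sufficiently large absolute constant $c'$, so all numbers have polynomial length.

**(Construction)** There are $2n$ *item* peers $i=(p,x)$, with $1\le p\le n$ and $x\in\{0,1\}$. Put

$$a_i=2\Lambda p^2+2xb_p,\qquad c_i=-2\Lambda p-\frac{xb_p}{p},\qquad a^*=2\Lambda\sum_{p=1}^np^2+2b,$$

$$U_i=\eta Ma_i,\qquad W_i=1+\eta(c_i-a_i).$$

The source has $U_s=1$. One further peer, the *hub*, has weight one. Its uplink, which is $n+O(\eta)$, is chosen so that $C=M+\eta a^*$.

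Consider an order whose last $n$ peers are items $i_1,\dots,i_n$, called the *late* peers. Put $A_r=\sum_{l\ge r}a_{i_l}$, and define reference times

$$\hat t_k=1\ \ (k<M),\qquad \hat t_M=1+\frac\eta M(A_1-a^*)^+,\qquad \hat t_{M+r}=\frac{M+r}{C}+\frac\eta MA_r .$$

Since $\sum_rA_r=\sum_rr\,a_{i_r}$, their weighted sum is

$$Z+\frac\eta M\Phi+O(\eta^2),\qquad\text{where }\ \Phi=(A_1-a^*)^++\sum_rr\,c_{i_r}.\tag{3}$$

Here $Z=M+\eta\sum_i(c_i-a_i)+\sum_r(M+r)/C$ does not depend on the order.

Write $i_r=(p_r,x_r)$ and $\Phi_0=-\Lambda\sum_rr^2-a^*/2$. Using $y^+=(y+|y|)/2$, we obtain

$$\Phi-\Phi_0=\frac{|A_1-a^*|}{2}+\sum_r\Big[\Lambda(p_r-r)^2+x_rb_{p_r}\frac{p_r-r}{p_r}\Big].\tag{4}$$

A bracket is zero if $p_r=r$ and at least one otherwise. If all brackets are zero, the first term equals $|\sum_rx_rb_r-b|$. So a solution of Subset Sum gives an order with $\Phi=\Phi_0$, while $\Phi\ge\Phi_0+1$ for every such order if there is no solution. We claim that a solution exists if and only if

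$$\mathrm{OPT}\le Z+\frac\eta M\Big(\Phi_0+\frac12\Big).\tag{5}$$

**(Converse)** Suppose that (5) holds, and number the peers by their optimal finishing times. We have $t_k\ge\max(1,k/C)$, and all weights are $1+O(\eta)$. The right side of (5) is $\sum_k\max(1,k/C)+O(\eta)$. Therefore $t_k=\max(1,k/M)+O(\eta)$ for every $k$.

Inequality (1) at $k=M$ now gives $\sum_{l>M}U_l=O(\eta)$, so the hub is among the first $M$ peers. It also gives $t_M\ge M/(C-\eta A_1)$. Together with $t_M\ge1$, this implies $t_M\ge\hat t_M$.

For $k=M+r$, both $t_k/k$ and $t_k-t_{k-1}$ equal $1/M+O(\eta)$. Thus (1) gives $Ct_k\ge k+\eta A_r-O(\eta^2)$. Hence $t_k\ge\hat t_k-O(\eta^2)$ for all $k$. By (3) and (5), $\Phi<\Phi_0+1$, and a solution exists.

**(Achievability)** Given a solution $x$, take $i_r=(r,x_r)$. Then $A_1=a^*$ and $\Phi=\Phi_0$. Call the other $M$ peers *early*.

During $[0,1]$, use Mutualcast [3]. The source gives each early peer a slice of size $U_i/n$ and each late peer a slice of size $U_i/M=\eta a_i$. The sizes sum to

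$$\frac{C-1-\eta Ma^*}{n}+\eta a^*=1,$$

so the slices can partition the file. Each peer forwards its slice to all early peers other than itself. The early peers finish at time one.

For $r=1,\dots,n$, serve $i_r$ in an epoch of length

$$\delta_r=\frac{1-\eta a_{i_{r-1}}}{C}+\gamma\eta^2,$$

where $a_{i_0}=0$ and $\gamma\ge0$ is chosen below. Each $i_l$ with $l>r$ sends as much of its slice as it can to $i_r$. Peer $i_r$ does the same for $i_{r+1}$, if $r<n$. Since $M\delta_r\ge1-O(\eta)$, each such transfer delivers all but $O(\eta^2)$ of a slice.

Counting its own slice and the transfer in the previous epoch, $i_r$ obtains $\eta A_r+\eta a_{i_{r-1}}-O(\eta^2)$ of distinct data in this way. The source and the finished peers can send it any other part of the file, up to a volume of

$$(C-\eta MA_r)\delta_r\ge1-\eta A_r-\eta a_{i_{r-1}}-O(\eta^2)+\gamma\eta^2 .$$

These error bounds do not depend on $\gamma$, so some $\gamma=O(1)$ lets every $i_r$ finish in its epoch. Because $1=(M+\eta A_1)/C$, its finishing time is $1+\sum_{l\le r}\delta_l=\hat t_{M+r}+O(\eta^2)$. Now (3) gives (5). ∎

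The scheme just constructed uses no coding, so the problem restricted to routing is NP-hard as well.

## VI. A Routing-Based Depth-2 Scheme for Networks with $U_i\le D_i$

### A. A Dynamic Uplink-Bandwidth-Sum Bound

To finish by $t_j$, peer $j$ must have received at least $\ell_j(T)=\big(1-D_j(t_j-T)^+\big)^+$ by time $T$. Let $\mathcal Q$ be the set of finite vectors satisfying

$$t_k\ge1/\tilde D_k,\qquad\sum_{j=1}^N\ell_j(t_k)\le Ct_k,\qquad k=1,\dots,N.\tag{6}$$

A *rate profile* for $t$ is a family of piecewise constant functions $r_j$, with $r_j$ supported on $[0,t_j]$, such that $0\le r_j\le D_j$, $\sum_jr_j\le C$ and $\int r_j=1$. The next lemma is a standard flow argument for deadline scheduling.

**Lemma 5.** A finite vector with all $t_j\ge1/U_s$ lies in $\mathcal Q$ if and only if it has a rate profile.

*Proof.* A profile gives $D_jt_j\ge1$ and $\ell_j(T)\le\int_0^Tr_j$, which imply (6).

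Conversely, $F=\sum_j\ell_j$ vanishes at zero. It is convex between consecutive points of $\{0,t_1,\dots,t_N\}$ and constant after the last. So (6) gives $F(T)\le CT$ for all $T\ge0$.

Apply the max-flow min-cut theorem to the bipartite graph of peers and epochs. A profile exists if every union $E$ of epochs satisfies

$$\sum_j\big(1-D_j\,|[0,t_j]\setminus E|\big)^+\le C|E|,$$

where $|\cdot|$ denotes length. The left side is at most $F(|E|)$. ∎

**Theorem 3 (The Download Time Region Within $B/C$).** Every finite feasible vector lies in $\mathcal Q$. If $U_i\le D_i$ for all $i$, then for every $t\in\mathcal Q$ a depth-2 routing scheme finishes each peer $j$ by $t_j+1/C$. The term $1/C$ cannot be replaced by $c/C$ for any constant $c<1$, even with coding.

*Proof.* **(Converse)** The download rates of a scheme, each cut off when its integral reaches one, form a rate profile.

**(Achievability)** As in [3], [7], we use slices proportional to the uplinks. Give the source index $0$, with $U_0=U_s$. Put $\alpha_i=U_i/C$ and $\sigma=1/U_s$. Divide the file into parts $A_0,\dots,A_N$ with $|A_i|=\alpha_i$. Divide $A_0$ into parts $E_0,\dots,E_N$ with $|E_i|=\alpha_0\alpha_i$.

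Take a rate profile for $t$, and set

$$z_j=\int_0^\sigma r_j,\qquad z'_j=\frac{(z_j-\alpha_j)^+}{1-\alpha_j}.$$

Then $z'_j\le z_j\le\min(1,D_j\sigma)$ and $\sum_jz_j\le C\sigma=1/\alpha_0$.

The first phase lasts $\sigma+1/C=(1+\alpha_0)\sigma$. The following transfers run at constant rates throughout it.

- The source sends $A_i$ and $E_i$ to peer $i$.
- Peer $i$ forwards to each peer $j\ne i$ the initial fraction $z_j$ of $A_i$ and the initial fraction $z'_j$ of $E_i$.
- The source sends each peer $j$ the initial fraction $z'_j$ of $E_0$.

All fractions are at most one, so nothing is forwarded before it arrives. The source sends at most $(1-\alpha_0^2)+\alpha_0^2\sum_jz_j\le1+\alpha_0$. Peer $i$ sends at most $\alpha_i(1+\alpha_0)C\sigma=U_i(1+\alpha_0)\sigma$. So the uplink constraints hold.

Peer $j$ obtains exactly $\alpha_0\max(\alpha_j,z_j)$ from $A_0$. Since $U_j\le D_j$, we have $\alpha_j\le D_j/C\le D_j\sigma$. Its total download is therefore at most

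$$\alpha_j+(1-\alpha_0)z_j+\alpha_0\max(\alpha_j,z_j)\le D_j/C+D_j\sigma,$$

so the downlink constraints hold.

After this phase, each node $i$ holds $A_i$, and peer $j$ lacks at most $\alpha_i(1-z_j)$ of $A_i$ for every $i\ge0$. At time $\tau+1/C$, for $\tau\ge\sigma$, let each node $i\ne j$ send $j$ missing data from $A_i$ at rate $\alpha_ir_j(\tau)$ until none is missing. Node $i$ sends at rate at most $\alpha_iC=U_i$, and $j$ receives at rate at most $D_j$. Since $t_j\ge\sigma$, peer $j$ finishes by $t_j+1/C$.

**(Tightness)** Take $U_s=1$, unlimited downlinks, $k$ peers with no uplink, and one peer with uplink $k-1$. Then $C=k$ and $(1,\dots,1,2)\in\mathcal Q$. If adding $\delta$ to every entry makes this vector feasible, then (1) gives $k(1+\delta)\ge k+(k-1)/k$. Hence $\delta\ge(1-1/k)/C$. ∎

### B. Resource Allocation for Large Networks

Theorem 3 lets us optimize over rate profiles in place of network codes. This removes the enumeration of Section IV at the price of an additive error.

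**Theorem 4 (Near-Optimal Routing).** Suppose that $U_i\le D_i$ for all $i$, and let $1/\varepsilon\ge2$ be an integer. In time polynomial in $1/\varepsilon$ and the input length, one can compute a depth-2 routing scheme with

$$\mathrm{WSDT}\le(1+4\varepsilon)\,\mathrm{OPT}+\frac{3}{\varepsilon C}\sum_jW_j .$$

For equal weights, a suitable $\varepsilon$ gives the ratio $1+O(N^{-1/2})$.

*Proof.* Let the epochs end at $\tau_0=\max(1/U_s,1/(\varepsilon C))$ and $\tau_q=(1+\varepsilon)\tau_{q-1}+1/(\varepsilon C)$, continuing until $N\Theta$ is reached. Their lengths satisfy $\Delta_q\ge1/(\varepsilon C)$.

Let $y_{jr}\ge0$ be the fraction of peer $j$ assigned the deadline $\tau_r$. For $q\le r$, let $v_{jrq}$ be the volume this fraction receives in epoch $q$. Minimize $\sum_{j,r}W_j\tau_ry_{jr}$ subject to

$$\sum_ry_{jr}=1,\quad\sum_{q\le r}v_{jrq}=y_{jr},\quad0\le v_{jrq}\le D_j\Delta_qy_{jr},\quad\sum_{j,r}v_{jrq}\le C\Delta_q .$$

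Rounding the optimal deadlines up shows that the value is at most $(1+\varepsilon)\mathrm{OPT}+\sum_jW_j/(\varepsilon C)$.

We round by the iterative method of [20], [21]. For each $y_{jr}>0$, freeze the vector $(v_{jrq}/y_{jr})_q$, whose entries sum to one. This leaves a linear program in these $y_{jr}$, with one equation per peer and one capacity constraint per epoch. Move to an optimal vertex, discard the variables equal to zero, and fix each peer that has a variable equal to one.

Suppose that $\nu>0$ variables remain. Each remaining peer has at least two, so at most $\nu/2$ equations remain. Since we are at a vertex, at least $\nu/2$ capacity constraints remain. Their coefficients on the remaining variables total at most $\nu$, so in one of them they total at most two. Drop that constraint and repeat. It can never be exceeded by more than two.

The process assigns each peer one deadline without increasing the cost. Each epoch is overloaded by at most $2\le2\varepsilon C\Delta_q$. Stretching time by $1+2\varepsilon$ gives a rate profile, and Theorem 3 adds $1/C$ to each deadline. This proves the bound.

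For unit weights, $\mathrm{OPT}\ge N^2/(2C)$. Take $1/\varepsilon=1+\lceil\sqrt N\,\rceil$. ∎

The peer selection rule of [1, Algorithm 7] has no such guarantee. Take $U_s=1$ and $U_i=0$, with $n$ peers of downlink $1$ and $n$ peers of downlink $1/(2n)$. Give the fast peers an arbitrarily small advantage in weight. The rule serves them first, for a sum of download times of at least $7n^2/2$. Serving the slow peers from time zero, and the fast peers one at a time with the remaining half of the uplink, gives $3n^2+n$.

### C. A Network in Which Coding Helps

When $U_i\le D_i$, Theorem 3 shows that coding saves each peer at most $1/C$. The saving can be positive.

**Proposition 1.** Let $U_s=1$, and take five peers with

$$(U_1,\dots,U_5)=(0,0,\tfrac12,\tfrac12,2),\qquad(D_1,\dots,D_5)=(1,1,\tfrac32,\tfrac32,2).$$

The deadlines $(1,1,\tfrac76,\tfrac76,3)$ can be met with coding at the source, but not by routing.

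*Proof.* **(Achievability)** Split the file into parts $F_3,F_4,F_5$ of sizes $\frac14,\frac14,\frac12$. During $[0,1]$ the source sends $F_i$ to peer $i$. Peers 3 and 4 forward their parts to peers 1 and 2, and peer 5 forwards its part to all four others.

During $[1,\frac76]$, peers 3 and 4 exchange the first thirds of their parts. The source sends the exclusive-or of the two remainders to peer 5, which forwards it to both. The source then serves peer 5.

**(Converse)** By time one, peers 3 and 4 must each hold $\frac34$, so peers 1–4 must hold $\frac72$ in total. If peer 5 then holds $x$, they hold at most $2-x+\min(2,4x)$. This forces $x=\frac12$ and equality throughout. So peers 3 and 4 each hold exactly $\frac34$, including everything that peer 5 holds.

By time one the source has sent almost every point exactly once, and peers 1 and 2 cannot forward. Hence almost every point is held by peer 3, 4 or 5, and therefore by peer 3 or 4. The sets missing from peers 3 and 4 are thus disjoint and have total size $\frac12$. Peer 5 holds none of these points, so each must next be transmitted by the source, peer 3 or peer 4. These nodes can send only $\frac13$ during $[1,\frac76]$. ∎

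## VII. Conclusion

For a divisible file and a fixed population of cooperative peers, the weighted ordering problem is NP-hard even without downlink constraints. It has an efficient approximation scheme for arbitrary uplinks and downlinks. When no peer's uplink exceeds its downlink, the network behaves like a single server of capacity $C$, apart from the requirement $t_j\ge B/U_s$ and a delay of at most $B/C$.

The running time in Theorem 1 is doubly exponential in $1/\varepsilon$. Theorem 2 proves only weak NP-hardness, so a fully polynomial scheme for unlimited downlinks remains possible. Peers that join or leave during the transfer are not covered, because the restarts in Section IV rely on every relay remaining available.

## References

[1] B. Xie, M. van der Schaar and R. D. Wesel, "Minimizing weighted sum download time for one-to-many file transfer in peer-to-peer networks," arXiv:1002.3449, 2010.

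[2] Y. Wu, Y. C. Hu, J. Li and P. A. Chou, "The delay region for P2P file transfer," *Proc. IEEE ISIT*, 2009.

[3] J. Li, P. A. Chou and C. Zhang, "Mutualcast: An efficient mechanism for content distribution in a peer-to-peer (P2P) network," Microsoft Research technical report, 2004.

[4] J. Mundinger, R. Weber and G. Weiss, "Optimal scheduling of peer-to-peer file dissemination," *J. Scheduling*, vol. 11, 2008.

[5] R. Kumar and K. W. Ross, "Optimal peer-assisted file distribution: Single and multi-class problems," *Proc. IEEE HotWeb*, 2006.

[6] M. Mehyar, W. Gu, S. H. Low, M. Effros and T. Ho, "Optimal strategies for efficient peer-to-peer file sharing," *Proc. IEEE ICASSP*, 2007.

[7] J. Zhang, Y. Wang, W. Xing and D. Lu, "Extended equal service and differentiated service models for peer-to-peer file sharing," arXiv:1203.6753, 2012.

[8] G. Emdin, R. Guerraoui and A. Paramonov, "On the completion time of broadcast," arXiv:2611.37489, 2026.

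[9] G. M. Ezovski, A. Tang and L. L. H. Andrew, "Minimizing average finish time in P2P networks," *Proc. IEEE INFOCOM*, 2009.

[10] C. S. Chang, T. Ho, M. Effros, M. Médard and B. Leong, "Issues in peer-to-peer networking: A coding optimization approach," *Proc. IEEE NetCod*, 2010.

[11] O. Beaumont, N. Bonichon, L. Eyraud-Dubois and L. Marchal, "Minimizing weighted mean completion time for malleable tasks scheduling," *Proc. IEEE IPDPS*, 2012.

[12] C. Damerius, P. Kling and F. Schneider, "Improved scheduling with a shared resource," arXiv:2310.05732, 2023.

[13] D. M. Chiu, R. W. Yeung, J. Huang and B. Fan, "Can network coding help in P2P networks?" *Proc. NetCod*, 2006.

[14] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[15] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

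[16] L. Lovász, "Connectivity in digraphs," *J. Combin. Theory Ser. B*, vol. 15, 1973.

[17] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, vol. 7, 1974.

[18] R. Sitters, "Polynomial time approximation schemes for the traveling repairman and other minimum latency problems," *Proc. ACM-SIAM SODA*, 2014.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[20] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[21] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, 1987.
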